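\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\QEDB}{\hfill$\blacksquare$\medskip}
\newcommand{\head}[1]{\medskip\noindent{\it #1}}

\title{\bf Linear Convergence of DN-ADMM without Convexity:\\ The Exact Curvature Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DN-ADMM is a distributed Newton method of Li, Freris, Voulgaris and Stipanovi\'c for minimizing a sum of private smooth costs and a convex regularizer. Its known linear rate requires every private cost to be strongly convex and the Newton step to be heavily damped. We determine what can replace strong convexity, leaving the algorithm unchanged. Let $m_f$ be a lower bound, of either sign, on the local Hessians, $1/\mu$ the penalty, and $\lmin$ the least eigenvalue of the anchored graph Laplacian. With explicit damping, the method converges globally and linearly, for every truncation order, if $m_f>-\lmin/\mu$ and the total objective satisfies a Polyak--\L{}ojasiewicz inequality. The curvature threshold is exact on every connected graph, and the Polyak--\L{}ojasiewicz inequality is necessary for a uniform linear rate. Above an explicit penalty, no damping is needed. In the strongly convex case the iteration bound drops from order $\kappa^2\chi$ to order $\kappa\sqrt\chi+\chi$, where $\kappa$ and $\chi$ are the condition numbers of the costs and of the anchored network.
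\end{abstract}

\section{INTRODUCTION}
Many estimation and learning tasks ask a network of $n$ agents to solve
\begin{equation}\label{prob}
\underset{\hat x\in\mathbb R^d}{\text{minimize}}\quad \Phi(\hat x)=\sum_{i=1}^n f^i(\hat x)+g(\hat x),
\end{equation}
where the smooth cost $f^i$ is private to agent $i$, the regularizer $g$ is convex and possibly nonsmooth, and messages travel only along edges. The individual costs are often much less regular than their sum. A least-squares cost built from fewer than $d$ samples is not strongly convex, and a nonlinear model usually gives nonconvex costs.

Second-order primal-dual methods for $g=0$ include DQM \cite{dqm}, ESOM \cite{esom} and Newton tracking \cite{nt}. DN-ADMM \cite{dn} and its successor DRUID \cite{druid} also handle a regularizer. The linear rates in these works assume strongly convex local costs. In particular, Theorem 1 of \cite{dn} assumes $0\prec m_fI\preceq\nabla^2f^i\preceq M_fI$ and a damping parameter
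\begin{equation}\label{old}
\epsilon>\Big[2M_f+\frac{m_f+2M_f(n-1)}{\mu m_f}\Big]^2\frac{m_f+M_f}{2m_fM_f},
\end{equation}
which tends to infinity as $m_f\to0$ and as $\mu\to0$.

For first-order methods, the Polyak--\L{}ojasiewicz (PL) inequality \cite{kns} is a known substitute for strong convexity. It gives linear rates for smooth primal-dual schemes \cite{yi} and for composite gradient tracking \cite{ccs}. The framework of \cite{oulu} treats smooth nonconvex problems and includes second-order schemes. These obtain a sublinear rate, while the linear PL rate is proved for preconditioners that are polynomials in the network matrix. Nonconvex ADMM theory asks the penalty to dominate the Lipschitz constant. The variable metric analysis of \cite{bn} needs a multiple of $M_f/\lmin$, and the tight range for classical ADMM with identity coupling is $1/\mu>\max\{M_f,-2m_f\}$ \cite{tp}. Those two papers allow a nonconvex $g$, which we do not.

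We prove the following for the unmodified DN-ADMM.
\begin{itemize}
\item If $m_f>-\lmin/\mu$ and $\Phi$ satisfies a PL inequality, the method converges linearly once $\epsilon$ exceeds an explicit level (Theorem 1). The condition on the penalty does not involve $M_f$, and it is void for convex costs.
\item If $\mu$ is below an explicit level, the same holds for every $\epsilon\ge0$, including the undamped method (Theorem 1). Neither level depends on the truncation order, the regularizer or the PL constant.
\item The threshold $-\lmin/\mu$ is exact on every connected graph (Theorem 2), and a uniform linear rate implies the PL inequality (Theorem 3).
\end{itemize}

Several tools are borrowed. Adding a squared residual to a Lagrangian goes back to \cite{dg} and is used for nonconvex consensus in \cite{hhz}. Lyapunov functions with cross terms appear in \cite{yi}, and monotone ADMM residuals in \cite{hy}. To these we add a perturbation bound for the truncated Hessian that is uniform in the truncation order, a three-point inequality for the two proximal steps, and a choice of weights that reaches the exact threshold.

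{\it Notation}: Superscripts index blocks and subscripts index iterations. We write $\nm{\cdot}$ for the Euclidean or spectral norm, $\nm{v}_Q^2=v^\top Qv$, and $\one\in\mathbb R^n$ for the all-ones vector.

\section{PRELIMINARIES}
\subsection{Problem formulation}
The graph is undirected and connected, with $n\ge2$ vertices, $m$ edges, signed incidence matrix $\mathcal A\in\mathbb R^{n\times m}$ and degrees between $\deg_{\min}$ and $\deg_{\max}$. Its Laplacian $L=\mathcal A\mathcal A^\top$ has diagonal part $L_{\rm dia}$ and off-diagonal part $L_{\rm off}$. One agent $l$, with coordinate vector $e^l\in\mathbb R^n$, handles $g$. Put $B=[\mathcal A,e^l]\otimes I_d$ and $F(x)=\sum_if^i(x^i)$. As in \cite{dn}, problem (\ref{prob}) is written as
\begin{equation}\label{cons}
\text{minimize}\quad F(x)+g(\hat z)\qquad\text{s.t.}\quad B^\top x=z,\quad z=[0;\dots;0;\hat z]\in\mathbb R^{(m+1)d}.
\end{equation}
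The anchored Laplacian $BB^\top=(L+e^l(e^l)^\top)\otimes I_d$ is positive definite, and $\lmin$ denotes its least eigenvalue. For $\mu>0$ define
\[
S=\tfrac1\mu BB^\top,\qquad N=\tfrac1\mu(L_{\rm dia}-L_{\rm off})\otimes I_d\succeq0,
\]
\[
a=\frac{\lmin}{\mu},\qquad b=\frac{2\deg_{\max}+1}{\mu},\qquad \omega=\frac{2\deg_{\max}+1}{2\deg_{\min}}.
\]
The matrix $S+N=\frac1\mu(2L_{\rm dia}+e^l(e^l)^\top)\otimes I_d$ is diagonal, so
\begin{equation}\label{ab}
aI\preceq S\preceq bI,\qquad (b/\omega)I\preceq S+N\preceq bI.
\end{equation}

\head{Assumption 1.} Each $f^i$ is twice differentiable and $m_fI\preceq\nabla^2f^i\preceq M_fI$ everywhere, where $|m_f|\le M_f$. The number $m_f$ may be zero or negative.

\head{Assumption 2.} The function $g$ is proper, closed and convex, and $\Phi_\star=\inf\Phi$ is finite.

\subsection{Proximal operators}
The point $\hat z=\prox_{\mu g}(v)$ is characterized by $(v-\hat z)/\mu\in\partial g(\hat z)$, and it is a nonexpansive function of $v$. We lift $g$ to $\mathbb R^{nd}$ by setting $\Gamma(\one\otimes\hat z)=g(\hat z)$, with $\Gamma=+\infty$ off the consensus subspace. Then
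\begin{equation}\label{lift}
\phi\in\partial\Gamma(\one\otimes\hat z)\iff\textstyle\sum_i\phi^i\in\partial g(\hat z).
\end{equation}

\subsection{Alternating Direction Method of Multipliers}
ADMM minimizes $F(x)+g(\hat z)+\ip{y}{B^\top x-z}+\frac1{2\mu}\nm{B^\top x-z}^2$ over $x$ and over $\hat z$ in turn, and then updates $y$. The Hessian in $x$ is $\nabla^2F(x)+S$. Our threshold $m_f>-a$ therefore says exactly that this Hessian is positive definite for all costs allowed by Assumption 1.

\section{SECOND-ORDER APPROXIMATION AND DISTRIBUTED IMPLEMENTATION}
\subsection{Second-order approximation}
Fix $\epsilon\ge0$ and an integer $K\ge0$. For a symmetric matrix $W$ with $H(W):=W+\epsilon I+S\succ0$, put
\[
D(W)=H(W)+N,\qquad \hat H(W)^{-1}=\sum_{k=0}^K\big(D(W)^{-1}N\big)^kD(W)^{-1}.
\]
DN-ADMM uses $\hat H_t=\hat H(\nabla^2F(x_t))$, which changes at every step. We measure progress in the fixed metric $P=\hat H(0)$ and write $\nm{\cdot}_*=\nm{\cdot}_{P^{-1}}$. Let $\nu$ be the largest number such that $\nu P\preceq S$, or equivalently $\nu S^{-1}\preceq P^{-1}$. Put
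\[
p=\max\Big\{\epsilon+a,\ \frac{b}{\omega(K+1)}\Big\},\qquad \rho=\frac{M_f}{p}.
\]

\head{Lemma 1.} (a) We have $\epsilon I+S\preceq P\preceq(\epsilon+b)I$, $P\succeq pI$, and
\[
\max\Big\{\frac a{\epsilon+b},\ \frac a{(1+\omega)p}\Big\}\le\nu\le\frac ap\le1.
\]
(b) If $\nm W\le M_f<\epsilon+a$ and $\rho\le1/20$, then $\nm{(\hat H(W)-P)v}_*\le3\rho\nm v_P$ for all $v$.

\head{Proof:} We omit the argument $W$ where possible. Let $X=D^{-1/2}ND^{-1/2}$ and $\pi(\lambda)=\sum_{k=0}^K\lambda^k$. Then $0\preceq X\prec I$ and $\hat H=D^{1/2}\pi(X)^{-1}D^{1/2}$. For $\lambda\in[0,1]$,
\begin{equation}\label{pi}
\frac1{\pi(\lambda)}=1-\lambda+\frac{\lambda^{K+1}}{\pi(\lambda)}\ge\frac1{K+1},\qquad \frac{\lambda^k}{\pi(\lambda)}\le\frac1{k+1}\quad(0\le k\le K).
\end{equation}
It follows that
\begin{equation}\label{sand}
H\preceq\hat H\preceq H+\frac N{K+1},\qquad \hat H\succeq\frac D{K+1}.
\end{equation}
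For $W=0$, (\ref{ab}) and (\ref{sand}) give the bounds on $P$. They also give $aP\preceq(\epsilon+a+\frac b{K+1})S\preceq(1+\omega)pS$. The bounds on $\nu$ follow, which proves (a).

For (b), (\ref{sand}) gives $\hat H\succeq(p-M_f)I$. Let $Q_k(W)=(D^{-1}N)^kD^{-1}$. We exchange its factors $D^{-1}$ one at a time, using $D(0)^{-1}-D(W)^{-1}=D(0)^{-1}WD(W)^{-1}$, and obtain $Q_k(0)-Q_k(W)=\sum_{i+j=k}Q_i(0)WQ_j(W)$. Hence
\[
\hat H-P=P(P^{-1}-\hat H^{-1})\hat H=\sum_{i+j\le K}V_i(0)^\top WV_j(W),
\]
where $V_j=Q_j\hat H=D^{-1/2}X^j\pi(X)^{-1}D^{1/2}$.

The map $v\mapsto\pi(X)^{-1/2}D^{1/2}v$ turns $\nm\cdot_{\hat H}$ into the Euclidean norm and $V_j$ into $X^j\pi(X)^{-1}$. By (\ref{pi}), $V_j(W)$ has norm at most $1/(j+1)$ with respect to $\nm\cdot_{\hat H}$. Any sum of distinct $V_j(W)$ with $j\le K$ has norm at most $1$. The same is true of the $V_i(0)$ with respect to $\nm\cdot_P$.

Put $k_0=\lfloor K/2\rfloor$. The triangle $i+j\le K$ is the disjoint union of the square $i,j\le k_0$, its rows with $i>k_0$, and its columns with $j>k_0$. On each piece the sum factors. Since $\sum_{i=k_0+1}^K\frac1{i+1}\le\ln2$, we get
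\[
|\ip{v'}{(\hat H-P)v}|\le\frac{(1+2\ln2)M_f}{\sqrt{p(p-M_f)}}\nm{v'}_P\nm v_{\hat H}\le\tfrac52\rho\nm{v'}_P\nm v_{\hat H}.
\]
Taking $v'=v$ shows that $\nm v_{\hat H}\le\frac98\nm v_P$. Maximizing over $v'$ then proves (b). \QEDB

\subsection{Distributed implementation}
From any $(x_0,y_0)$, DN-ADMM \cite{dn} performs
\begin{equation}\label{alg}
\begin{aligned}
\hat\theta_{t+1}&=\prox_{\mu g}(x_t^l+\mu y_t^{m+1}),\\
x_{t+1}&=x_t-\hat H_t^{-1}\big[\nabla F(x_t)+By_t+\tfrac1\mu B(B^\top x_t-\theta_{t+1})\big],\\
\hat z_{t+1}&=\prox_{\mu g}(x_{t+1}^l+\mu y_t^{m+1}),\\
y_{t+1}&=y_t+\tfrac1\mu(B^\top x_{t+1}-z_{t+1}),
\end{aligned}
\end{equation}
where $\theta=[0;\dots;0;\hat\theta]$. Since $D(\nabla^2F(x_t))$ is block diagonal and $N$ couples only neighbors, applying $\hat H_t^{-1}$ takes $K$ exchanges of vectors. The first proximal step plays the role of the predictor of Chen and Teboulle \cite{ct}.

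Put $\phi_t=By_t$, $\bar z_t=\one\otimes\hat z_t$, $\bar\theta_t=\one\otimes\hat\theta_t$, and
\[
q_t=\nabla F(x_t)+\phi_t,\qquad r_t=x_t-\bar z_t,\qquad s_t=x_t-\bar\theta_{t+1},\qquad \Delta_t=x_{t+1}-x_t.
\]
We have $z_t=B^\top\bar z_t$, $\theta_t=B^\top\bar\theta_t$, $\sum_i\phi_t^i=y_t^{m+1}$, and $\sum_i(Sv)^i=v^l/\mu$ for every $v$. With (\ref{lift}), the updates (\ref{alg}) therefore give
\begin{gather}
\hat H_t\Delta_t=-(q_t+Ss_t),\qquad \phi_{t+1}=\phi_t+Sr_{t+1},\label{it}\\
\phi_t+Ss_t\in\partial\Gamma(\bar\theta_{t+1}),\qquad \phi_{t+1}\in\partial\Gamma(\bar z_{t+1}).\label{inc}
\end{gather}
Call $(x_1,\hat z_1,y_1)$ {\it admissible} if $y_1^{m+1}\in\partial g(\hat z_1)$. The first iteration always produces such a triple. The analysis applies for $t\ge1$ to the run started from any admissible triple.

\section{CONVERGENCE ANALYSIS}
The {\it KKT conditions} of (\ref{cons}) are
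\[
\nabla F(x_\star)+By_\star=0,\qquad y_\star^{m+1}\in\partial g(\hat z_\star),\qquad B^\top x_\star=z_\star.
\]
The second holds along the iteration, while $q_t$ and $r_t$ measure the violation of the other two. Write $\partial\Phi=\sum_i\nabla f^i+\partial g$.

\head{Definition.} For $\sigma>0$ and $\Lambda\in[0,\infty]$, the objective satisfies ${\rm PL}(\sigma,\Lambda)$ if
\[
\nm{\hat v}^2\ge2n\sigma\,(\Phi(\hat z)-\Phi_\star)\qquad\text{whenever }\hat v\in\partial\Phi(\hat z)\text{ and }\Phi(\hat z)-\Phi_\star\le\Lambda.
\]
If $m_f>0$, then ${\rm PL}(m_f,\infty)$ holds. We may therefore always take $\sigma\ge m_f$, and we do so.

\medskip
We track the residual, the objective gap, the Lagrangian and a cross term:
\begin{align*}
R_t&=\nm{q_t}_*^2+\nm{r_t}_S^2,& G_t&=\Phi(\hat z_t)-\Phi_\star,\\
J_t&=F(x_t)+g(\hat z_t)+\ip{\phi_t}{r_t}-\Phi_\star,& c_t&=\ip{q_t}{r_t}.
\end{align*}
Within one step we drop the index $t$, write $+$ for $t+1$, and put
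\begin{gather*}
u=r_+-s,\qquad v=r_+-r,\qquad h=q+P\Delta,\qquad\tilde h=q_++P\Delta,\\
\gamma=\nabla F(x_+)-\nabla F(x),\qquad \beta=\Gamma(\bar z_+)-\Gamma(\bar z)-\ip{\phi}{\bar z_+-\bar z}\ge0.
\end{gather*}

\head{Lemma 2.} Let Assumptions 1, 2 hold and $\epsilon+a+m_f>0$. Then $\nm s_S\le\nm r_S$ and $\nm u_S\le\nm\Delta_S$. For every $\alpha\in[0,1]$,
\begin{align}
R_+-R&\le\nm{\tilde h}_*^2-\nm h_*^2-2m_f\nm\Delta^2-2\beta-(1-\alpha)\nm v_S^2-\alpha\big(\nm u_S^2+\nm{r-s}_S^2\big),\label{dR}\\
J_+-J&\le\ip{h-P\Delta}{\Delta}+\tfrac{M_f}2\nm\Delta^2+\nm{r_+}_S^2+\beta,\label{dJ}\\
c_+-c&=\ip{h-P\Delta}{v}+\nm{r_+}_S^2+\ip\gamma{r_+}.\label{dc}
\end{align}
These relations remain true if $P$ is replaced throughout by any positive definite matrix.

\head{Proof:} See Appendix.

\medskip
Let $\tau=\min\{1,\,1+m_f/a\}$, which equals $1$ for convex costs. We consider two parameter regimes:
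\begin{align}
&m_f>-a\quad\text{and}\quad\epsilon\ge\frac{72\,b}{\tau^2}+\frac{400\,M_f^2}{\tau(a+m_f)},\tag{I}\\
&a\ge240(1+\omega)M_f\quad\text{and}\quad\epsilon\ge0.\tag{II}
\end{align}
In both, $0<\tau\le1$. The Lyapunov function is
\begin{equation}\label{Psi}
\Psi_t=\begin{cases}R_t+(1-\frac\tau3)\,\nu\,(3J_t-2c_t)&\text{in regime (I)},\\[3pt]
R_t+\frac\nu8\big(J_t-\nm{r_t}_S^2\big)&\text{in regime (II)}.\end{cases}
\end{equation}
If both regimes apply, either choice may be used. The weights $3$ and $-2$ are chosen to trade the terms $-\nm h_*^2$ and $-\nm v_S^2$ in (\ref{dR}) for a decrease of almost $2a\nm\Delta^2$. This offsets the term $-2m_f\nm\Delta^2$ for every $m_f>-a$.

\head{Lemma 3.} Let Assumptions 1, 2 and either (I) or (II) hold. Put $U_t=\nm{Ss_t}_*^2+\nu\nm{\Delta_t}_P^2$. Then
\[
\Psi_{t+1}\le\Psi_t-\tfrac\tau{24}U_t,\qquad \nu R_{t+1}\le7U_t.
\]
{\it Proof:} See Appendix.

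\head{Lemma 4.} Under the same hypotheses,
\[
\tfrac34R_t+\tfrac\nu8G_t\le\Psi_t\le\tfrac54R_t+3\nu G_t.
\]
Moreover, some $\hat v_t\in\partial\Phi(\hat z_t)$ satisfies $\nm{\hat v_t}^2\le n(\epsilon+b+M_f^2/a)R_t$.

\head{Proof:} See Appendix.

\head{Theorem 1.} Let Assumptions 1, 2 and either (I) or (II) hold, and run (\ref{alg}) with any $K\ge0$ from any initial point. Then $\sum_{t\ge2}R_t\le168\Psi_1/(\tau\nu)$. If in addition ${\rm PL}(\sigma,\Lambda)$ holds with $\Lambda\ge8\Psi_1/\nu$, then for all $t\ge1$
\begin{equation}\label{rate}
\Psi_{t+1}\le\frac1{1+\delta}\Psi_t,\qquad \delta=\frac{\tau\min\{a,\sigma\}}{500(\epsilon+b)}.
\end{equation}
In that case $G_t=O((1+\delta)^{-t})$, and $(x_t,\hat z_t,y_t)$ converges with error $O((1+\delta)^{-t/2})$ to a KKT point $(\one\otimes\hat x_\star,\hat x_\star,y_\star)$, where $\hat x_\star$ is a global minimizer of $\Phi$.

\head{Proof:} Lemma 3 gives
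\begin{equation}\label{dec}
\Psi_t-\Psi_{t+1}\ge\frac{\tau\nu}{168}R_{t+1}.
\end{equation}
Since $\Psi_t\ge0$ by Lemma 4, summation proves the first claim. Lemma 4 also gives $G_t\le8\Psi_t/\nu\le8\Psi_1/\nu\le\Lambda$. The PL inequality thus applies at every $\hat z_t$ and yields
\[
G_t\le\frac{\epsilon+b+M_f^2/a}{2\sigma}R_t.
\]
Next, $\nu M_f^2/a\le M_f^2/p\le(a+\sigma)/400$. In regime (I) this follows from $p\ge\epsilon$ and $m_f\le\sigma$. In regime (II) it follows from $p\ge a\ge480M_f$. Using Lemma 4 and then $1\le\nu(\epsilon+b)/a$, we obtain
\[
\Psi_t\le\Big[\frac54+\frac{3(a+\sigma)}{800\sigma}+\frac{3\nu(\epsilon+b)}{2\sigma}\Big]R_t\le\frac{2.8\,\nu(\epsilon+b)}{\min\{a,\sigma\}}R_t.
\]
Apply this at $t+1$ and substitute into (\ref{dec}). Since $168\cdot2.8<500$, we get (\ref{rate}).

By Lemmas 3 and 4, each of $\nm{\Delta_t}^2$, $\nm{r_t}^2$, $\nm{q_t}^2$ and $G_t$ is $O(\Psi_t)$. Also $y_{t+1}-y_t=B^\top r_{t+1}/\mu$. So $x_t$ and $y_t$ have geometrically decaying increments, and they converge at the stated rate, as does $\bar z_t=x_t-r_t$. The limit is a KKT point because $q_t,r_t\to0$ and $\partial g$ has a closed graph. Finally, $G_t\to0$ and lower semicontinuity give $\Phi(\hat x_\star)=\Phi_\star$. \QEDB

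The Hessians used by the algorithm enter the proof only through Lemma 1(b). Theorem 1 therefore also holds when they are replaced by arbitrary symmetric matrices of norm at most $M_f$, such as delayed Hessians or bounded quasi-Newton estimates.

The numerical constants in (I) are not optimized, so (I) need not contain all of (\ref{old}). The following consequence of Lemma 2 does, because the right side of (\ref{old}) is at least $(2M_f+b)^2/(2m_f)$.

\head{Proposition 1.} Let Assumptions 1, 2 hold with $m_f>0$, and let $\epsilon>(M_f-m_f+b)^2/(2m_f)$. Then for every $K$ the iterates converge R-linearly to a primal-dual solution.

\head{Proof:} See Appendix.

\section{EXAMPLES AND SHARPNESS}
\subsection{Convex costs}
Let $m_f>0$, $\kappa=M_f/m_f$ and $\chi=b/a=(2\deg_{\max}+1)/\lmin$. The contraction parameter in \cite[Theorem 1]{dn} is a minimum of three terms, the second of which is at most $a/\epsilon$. By the inequality of arithmetic and geometric means, (\ref{old}) forces $\epsilon>8\kappa^2(n-1)/\mu$. For every tuning, that theorem therefore has
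\[
1/\delta\ge8\kappa^2(n-1)/\lmin\ge2\kappa^2\chi.
\]
In Theorem 1 above, choose $\mu$ so that $a=M_f/\sqrt\chi$, and take $\epsilon=472M_f\sqrt\chi$. Then (I) holds for every $m_f\ge0$, and
\[
1/\delta=O\big((M_f/\sigma)\sqrt\chi+\chi\big)
\]
with an absolute constant. Here $M_f/\sigma\le\kappa$, and the bound remains finite when $m_f=0$.

For the distributed LASSO problem simulated in \cite{dn}, $\Phi$ is convex, coercive and piecewise quadratic on finitely many polyhedra. Such a function has \L{}ojasiewicz exponent $1/2$ on every sublevel set \cite{bnps}. That is, for each finite $\Lambda$ it satisfies ${\rm PL}(\sigma,\Lambda)$ with some $\sigma>0$. Theorem 1 thus gives linear convergence for every $\mu$, with $\epsilon$ as in (I) and with no rank condition on the local or the pooled data.

\subsection{The curvature threshold is exact}
Fix any connected graph, any $l$ and any $\mu$. Take $d=1$ and
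\begin{equation}\label{ex}
f^i(x)=\tfrac{m_f}2x^2+\xi^ix,\qquad g=\text{indicator function of }\{0\}.
\end{equation}
Assumptions 1, 2 hold, and so does ${\rm PL}(\sigma,\infty)$ for every $\sigma$. Let $\epsilon+a+m_f>0$, so that the damped Hessian is positive definite. Then $\hat H_t=\hat H$ is constant, $\hat\theta_t=\hat z_t=0$, and (\ref{it}) is the linear map $T$ given by
\[
x_+=x-\hat H^{-1}(q+Sx),\qquad q_+=q+Sx_++m_f(x_+-x).
\]
We write ${\rm rad}(T)$ for its spectral radius.

\head{Theorem 2.} For the problem (\ref{ex}) the following hold.

(a) If $m_f\le-a$, then $\lim_{K\to\infty}{\rm rad}(T)\ge1$ for every $\epsilon>-(a+m_f)$.

(b) For fixed $m_f$ and $\epsilon\to\infty$, uniformly in $K$,
\[
{\rm rad}(T)=1-\frac{a+m_f}{2\epsilon}+O(\epsilon^{-3/2}).
\]

(c) If $m_f<-a$, there is $\epsilon_1$ such that, for each $\epsilon\ge\epsilon_1$ and each $K$, the iterates started from $x_0=0$, $y_0=0$ are unbounded for almost every $\xi\in\mathbb R^n$.

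\head{Proof:} Suppose that $\hat H$ is replaced by a function of $S$, which takes the value $k$ at the eigenvalue $\lambda$ of $S$. Then $T$ splits into the blocks
\[
\begin{bmatrix}1-\lambda/k&-1/k\\ \lambda\psi&\psi\end{bmatrix},\qquad\psi=1-\frac{\lambda+m_f}k,
\]
and each block has determinant $\psi$. As $K\to\infty$, $\hat H\to(\epsilon+m_f)I+S$. If $m_f\le-a$, the limiting block with $\lambda=a$ has $\psi\ge1$. Continuity of the spectral radius proves (a).

By (\ref{sand}), $\nm{\hat H-\epsilon I}\le|m_f|+b$. Hence $\hat H^{-1}=\epsilon^{-1}I+O(\epsilon^{-2})$ uniformly in $K$. In the coordinates $(S^{1/2}x,\,q/\sqrt\epsilon)$ this gives $T=T_0+O(\epsilon^{-3/2})$, where $T_0$ corresponds to $k=\epsilon$. The blocks of $T_0$ in these coordinates are
\[
I+\sqrt{\lambda/\epsilon}\,\Big(\begin{bmatrix}0&-1\\1&0\end{bmatrix}+O(\epsilon^{-1/2})\Big).
\]
For large $\epsilon$, each has a nonreal conjugate pair of eigenvalues, necessarily of modulus $\sqrt\psi$, and an eigenvector matrix with bounded condition number. Apply the Bauer--Fike theorem along the segment from $T_0$ to $T$ and use continuity of eigenvalues. The two spectra are then within Hausdorff distance $O(\epsilon^{-3/2})$. The largest $\psi$ occurs at $\lambda=a$, which proves (b).

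If $m_f<-a$, then (b) gives ${\rm rad}(T)>1$ for all large $\epsilon$ and all $K$. The states with bounded orbits then form a proper $T$-invariant subspace. Zero initialization gives the state $(0,\xi)$, whose image has first component $-\hat H^{-1}\xi$. These states and their images span $\mathbb R^{2n}$. Hence the vectors $\xi$ with bounded orbits form a proper subspace of $\mathbb R^n$. \QEDB

Consider the class of problems with given $m_f$ and $M_f$ that satisfy ${\rm PL}(\sigma,\infty)$. By Theorems 1 and 2(a), some damping gives a linear rate valid for all $K$ on this class {\it if and only if} $m_f>-\lmin/\mu$.

For $-a<m_f\le0$, part (b) gives ${\rm rad}(T)^2=1-\tau a/\epsilon+O(\epsilon^{-3/2})$. So the rate (\ref{rate}) is optimal up to an absolute factor when $\sigma\ge a$ and $\epsilon$ is large.

The divergence does not depend on $g$ taking infinite values. For fixed $\epsilon$ and $K$, the iteration matrix for $g(x)=Cx^2$ tends to $T$ as $C\to\infty$. It is therefore unstable for some strongly convex quadratic $\Phi$ whenever ${\rm rad}(T)>1$.

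\subsection{The PL inequality is necessary}
\head{Theorem 3.} Let Assumptions 1, 2 hold, and fix $\mu,\epsilon,K$ with $\epsilon+a+m_f>0$. Suppose there are $C,\delta',\Lambda>0$ such that
\[
R_t+G_t\le C(1+\delta')^{-t}(R_1+G_1)\qquad(t\ge1)
\]
for every admissible start with $R_1+G_1\le2\Lambda$. Then ${\rm PL}(\sigma,\Lambda)$ holds for some $\sigma>0$.

\head{Proof:} Let $\hat v\in\partial\Phi(\hat z_1)$ with $G_1\le\Lambda$. Put $x_1=\one\otimes\hat z_1$. Since $B$ is surjective, we can choose $y_1$ with $By_1=\frac1n\one\otimes\hat v-\nabla F(x_1)$. Summing the blocks shows that this start is admissible. It has $r_1=0$, $\nm{q_1}^2=\nm{\hat v}^2/n$ and $R_1\le\nm{\hat v}^2/(np)$.

If $G_1\le R_1$, the PL inequality holds for this pair with $\sigma=p/2$. Otherwise $R_1+G_1\le2G_1\le2\Lambda$. Fixing $t_0$ with $C(1+\delta')^{-t_0}\le1/4$, we then have $G_{t_0}\le G_1/2$.

We know that $\hat H_t\succeq(\epsilon+a+m_f)I$, $\nm s_S\le\nm r_S$ and $\nm u_S\le\nm\Delta_S$. By (\ref{it}), the vectors
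\[
\Delta,\qquad r_+=s+u,\qquad q_+=q+Sr_++\gamma,\qquad\bar z_+-\bar z=\Delta-r_++r
\]
all have norm at most a fixed multiple of $\nm q+\nm r$. By induction, $\nm{\hat z_{t_0}-\hat z_1}\le C_1\nm{\hat v}$, with $C_1$ independent of $\hat z_1$ and $\hat v$. Assumption 1 and convexity of $g$ give
\[
G_{t_0}\ge G_1+\ip{\hat v}{\hat z_{t_0}-\hat z_1}-\tfrac{nM_f}2\nm{\hat z_{t_0}-\hat z_1}^2.
\]
Therefore $G_1\le(2C_1+nM_fC_1^2)\nm{\hat v}^2$. \QEDB

In regime (I) or (II), Theorems 1 and 3 and Lemma 4 give an equivalence. The error $R_t+G_t$ decays linearly, uniformly over admissible starts with bounded $R_1+G_1$, if and only if $\Phi$ satisfies a PL inequality on each sublevel set.

\section{CONCLUSIONS}
In the convergence theorem for DN-ADMM, strong convexity of the local costs can be replaced by two conditions: $m_f>-\lmin/\mu$, and a PL inequality for the total objective. Neither can be weakened, in the senses of Theorems 2 and 3. With a large enough penalty the damping can be removed. We have not determined the least sufficient damping for each penalty. The rate (\ref{rate}) also does not quantify a benefit from increasing $K$, and it is not claimed to match accelerated first-order methods.

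\section*{APPENDIX}
\noindent\textbf{A. Proof of Lemma 2}

By (\ref{it}), (\ref{inc}) and admissibility, the graph of $\partial\Gamma$ contains
\[
(\bar z,\phi),\qquad(\bar\theta_+,\phi+Ss),\qquad(\bar z_+,\phi+Sr_+).
\]
The differences of the base points are $\bar\theta_+-\bar z=r-s$, $\bar z_+-\bar\theta_+=\Delta-u$ and $\bar z_+-\bar z=\Delta-v$. Monotonicity gives $\ip{Ss}{r-s}\ge0$ and $\ip{Su}{\Delta-u}\ge0$. The two norm bounds follow from the Cauchy--Schwarz inequality.

We bound $\Gamma(\bar z_+)-\Gamma(\bar z)$ by the subgradient inequality in two ways, directly and through $\bar\theta_+$:
\[
\beta\le\ip{Sr_+}{\Delta-v},\qquad\beta\le\ip{Sr_+}{\Delta-u}+\ip{Ss}{r-s}.
\]
After completing squares, these read
\begin{align*}
\nm{r_+}_S^2-\nm r_S^2-2\ip{Sr_+}\Delta&\le-2\beta-\nm v_S^2,\\
\nm{r_+}_S^2-\nm r_S^2-2\ip{Sr_+}\Delta&\le-2\beta-\nm u_S^2-\nm{r-s}_S^2.
\end{align*}
Since $\tilde h-h=q_+-q=Sr_++\gamma$, we also have
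\[
\nm{q_+}_*^2-\nm q_*^2=\nm{\tilde h}_*^2-\nm h_*^2-2\ip{Sr_++\gamma}\Delta.
\]
Add the two inequalities, with weights $1-\alpha$ and $\alpha$, to this identity. Using $\ip\gamma\Delta\ge m_f\nm\Delta^2$ gives (\ref{dR}).

Finally, direct expansion gives
\begin{align*}
J_+-J&=F(x_+)-F(x)+\ip\phi\Delta+\beta+\nm{r_+}_S^2,\\
c_+-c&=\ip qv+\ip{Sr_++\gamma}{r_+}.
\end{align*}
With $F(x_+)-F(x)\le\ip{\nabla F(x)}\Delta+\frac{M_f}2\nm\Delta^2$ and $q=h-P\Delta$, these prove (\ref{dJ}) and (\ref{dc}). No property of $P$ other than $P\succ0$ was used. \QEDB

\noindent\textbf{B. Proof of Lemma 3}

{\it Common estimates.} In regime (I) we have $\epsilon\ge72M_f/\tau$. If $M_f\le a$, this follows from the first term in (I), since $a\le b$. Otherwise it follows from the second term, since $a+m_f\le2M_f$. Thus $\rho\le\tau/72$. In regime (II), Lemma 1(a) gives $\rho\le\nu/240$. In both regimes $\rho\le1/72$ and $M_f<\epsilon+a$, so Lemma 1(b) applies.

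Put $w=(P-\hat H_t)\Delta$. By (\ref{it}) and Lemma 1,
\begin{gather*}
h=w-Ss,\qquad\tilde h=Su+w+\gamma,\\
\nm w_*\le3\rho\nm\Delta_P,\qquad\nm\gamma_*\le\rho\nm\Delta_P,\qquad M_f\nm\Delta^2\le\rho\nm\Delta_P^2.
\end{gather*}
Using also $S\preceq P$ and Lemma 2, we get
\begin{gather}
\nm{Su+w\pm\gamma}_*\le Z:=\nm{Su}_*+4\rho\nm\Delta_P,\qquad\nm{Su}_*\le\nm u_S\le\nm\Delta_P,\label{Z}\\
\nm h_*^2\ge\tfrac12\nm{Ss}_*^2-9\rho^2\nm\Delta_P^2,\qquad\nu\nm s_S^2\le\nm{Ss}_*^2.\label{h}
\end{gather}
Since $q_+=\tilde h-P\Delta$ and $r_+=s+u$, it follows that
\[
\nm{q_+}_*^2\le(2+4\rho)^2\nm\Delta_P^2\le5\nm\Delta_P^2,\qquad\nu\nm{r_+}_S^2\le2\nm{Ss}_*^2+2\nu\nm\Delta_P^2.
\]
This proves $\nu R_+\le7U$.

\medskip
{\it Regime (I).} Put $\alpha=\tau/6$ and $\eta=(1-2\alpha)\nu$, so that $\Psi=R+\eta(3J-2c)$. We have $\eta\le\nu\le b/\epsilon\le\alpha^2/2$ and $\rho\le\alpha/12$. By (\ref{dJ}) and (\ref{dc}), the increment of $3J-2c$ is at most
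\[
3\ip{h-P\Delta}\Delta+\tfrac32\rho\nm\Delta_P^2+2\ip{P\Delta-h}v+\nm{r_+}_S^2-2\ip\gamma{r_+}+3\beta.
\]
We apply, in this order,
\begin{gather*}
2\ip{P\Delta-h}v\le\nm v_P^2+\nm\Delta_P^2-2\ip h\Delta+\nm h_*^2,\\
\ip h\Delta\le\tfrac\alpha2\nm\Delta_P^2+\tfrac1{2\alpha}\nm h_*^2,\qquad\nm{r_+}_S^2-2\ip\gamma{r_+}\le\nm{Sr_+-\gamma}_{S^{-1}}^2.
\end{gather*}
The increment is then at most
\begin{equation}\label{incr}
-(2-\alpha)\nm\Delta_P^2+\big(1+\tfrac1{2\alpha}\big)\nm h_*^2+\nm v_P^2+\nm{Sr_+-\gamma}_{S^{-1}}^2+3\beta.
\end{equation}
Now $\eta(1+\frac1{2\alpha})\le\frac\alpha2$, $\eta\nm v_P^2\le(1-\alpha)\nm v_S^2$ and $3\eta\le2$. Since $Sr_+-\gamma=(Su+w-\gamma)-h$ and $\nu S^{-1}\preceq P^{-1}$, we also have
\[
\eta\nm{Sr_+-\gamma}_{S^{-1}}^2\le(1-2\alpha)\big[(1+\alpha)\nm h_*^2+(1+\tfrac1\alpha)Z^2\big]\le(1-\alpha)\nm h_*^2+(\tfrac1\alpha-1)Z^2.
\]
Add $\eta$ times (\ref{incr}) to (\ref{dR}), and use $\nm{\tilde h}_*\le Z$:
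\[
\Psi_+-\Psi\le-\tfrac\alpha2\nm h_*^2-\eta(2-\alpha)\nm\Delta_P^2-2m_f\nm\Delta^2+\tfrac1\alpha Z^2-\alpha\nm u_S^2.
\]
Because $\nm{Su}_*^2\le(b/\epsilon)\nm u_S^2\le\frac{\alpha^2}2\nm u_S^2$, the last two terms sum to at most $\frac{32}\alpha\rho^2\nm\Delta_P^2$. With (\ref{h}), this gives
\[
\Psi_+-\Psi\le-\tfrac\alpha4\nm{Ss}_*^2-\eta(2-\alpha)\nm\Delta_P^2-2m_f\nm\Delta^2+\big(\tfrac{32}\alpha+\tfrac{9\alpha}2\big)\rho^2\nm\Delta_P^2.
\]
By Lemma 1(a), $\epsilon I\preceq P\preceq\frac{73}{72}\epsilon I$ and $(1-\frac{\alpha^2}2)a\le\nu\epsilon\le a$. Therefore
\begin{gather*}
\eta(2-\alpha)\nm\Delta_P^2\ge2(1-3\alpha)a\nm\Delta^2=(2-\tau)a\nm\Delta^2,\\
\big(\tfrac{32}\alpha+\tfrac{9\alpha}2\big)\rho^2\nm\Delta_P^2\le\frac{33M_f^2}{\alpha\epsilon}\nm\Delta^2\le\frac{a+m_f}2\nm\Delta^2.
\end{gather*}
The total coefficient of $-\nm\Delta^2$ is at least $\frac32(a+m_f)-\tau a$. This is at least $\tau a/2$, because $a+m_f\ge\tau a$. Since $\nu\nm\Delta_P^2\le2a\nm\Delta^2$ and $\alpha/4=\tau/24$, we conclude that $\Psi_+-\Psi\le-\frac\tau{24}U$.

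\medskip
{\it Regime (II).} By (\ref{Z}), $\nm{\tilde h}_*^2\le\nm u_S^2+9\rho\nm\Delta_P^2$. Taking $\alpha=1$ in (\ref{dR}) cancels $\nm u_S^2$ and gives
\[
R_+-R\le-\nm h_*^2-\nm{r-s}_S^2-2\beta+11\rho\nm\Delta_P^2.
\]
In (\ref{dJ}) we use $\ip h\Delta\le\frac14\nm\Delta_P^2+\nm h_*^2$. By (\ref{h}), $\nm r_S^2\le2\nm{r-s}_S^2+\frac2\nu\nm{Ss}_*^2$. So the increment of $J-\nm r_S^2$ is at most
\[
-\big(\tfrac34-\tfrac\rho2\big)\nm\Delta_P^2+\nm h_*^2+2\nm{r-s}_S^2+\tfrac2\nu\nm{Ss}_*^2+\beta.
\]
Multiply this by $\nu/8\le1/8$, add it to the bound on $R_+-R$, and apply (\ref{h}):
\begin{align*}
\Psi_+-\Psi&\le-\tfrac78\nm h_*^2+\tfrac14\nm{Ss}_*^2-\big(\tfrac{3\nu}{32}-11\rho-\tfrac\rho{16}\big)\nm\Delta_P^2\\
&\le-\tfrac3{16}\nm{Ss}_*^2-\big(\tfrac{3\nu}{32}-12\rho\big)\nm\Delta_P^2.
\end{align*}
Since $\rho\le\nu/240$, the right side is at most $-U/24\le-\tau U/24$. \QEDB

\noindent\textbf{C. Proof of Lemma 4}

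Write $J=G+c+\zeta$, where $\zeta=F(x)-F(\bar z)-\ip{\nabla F(x)}r$ satisfies $|\zeta|\le\frac{M_f}2\nm r^2$. From $pI\preceq P$ and $\nu P\preceq S$ we get
\[
\nu|\zeta|\le\tfrac\rho2R,\qquad\nu|c|\le\sqrt\nu\,\nm q_*\nm r_S\le\tfrac{\sqrt\nu}2R.
\]
In regime (I), $\Psi=R+3\eta G+\eta(c+3\zeta)$, with $\frac23\nu\le\eta\le\nu\le\frac1{72}$. In regime (II), $\Psi=R+\frac\nu8G+\frac\nu8(c+\zeta-\nm r_S^2)$, with $\nu\le1$. In both cases the last term has absolute value at most $R/4$. This proves the bounds on $\Psi$.

By (\ref{lift}), the vector $\hat v=\sum_i(\nabla f^i(\hat z)+\phi^i)$ belongs to $\partial\Phi(\hat z)$. It satisfies
\[
\nm{\hat v}\le\sqrt n\,\big(\nm q+M_f\nm r\big)\le\sqrt n\,\Big(\sqrt{\epsilon+b}\,\nm q_*+\frac{M_f}{\sqrt a}\nm r_S\Big).
\]
The Cauchy--Schwarz inequality finishes the proof. \QEDB

\noindent\textbf{D. Proof of Proposition 1}

Apply Lemma 2 with $\epsilon I$ in place of $P$, and put $W=\nabla^2F(x)$. By (\ref{it}),
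\[
\tilde h=(\gamma-W\Delta)-S(\bar z_+-\bar\theta_+)-\big(\hat H(W)-H(W)\big)\Delta.
\]
The first term has norm at most $(M_f-m_f)\nm\Delta$. The second has norm $\nm{\hat z_+-\hat\theta_+}/\mu\le\nm\Delta/\mu$, by nonexpansiveness of the proximal map. By (\ref{sand}), the third has norm at most $\nm N\nm\Delta\le2\deg_{\max}\nm\Delta/\mu$. Hence $\nm{\tilde h}\le(M_f-m_f+b)\nm\Delta$, and (\ref{dR}) gives
\[
R-R_+\ge\frac{\nm h^2}\epsilon+\Big(2m_f-\frac{(M_f-m_f+b)^2}\epsilon\Big)\nm\Delta^2.
\]
Both coefficients are positive. Since $q_+=\tilde h-\epsilon\Delta$ and $Sr_+=\tilde h-h-\gamma$, the residual $R_+$ is at most a fixed multiple of $\nm h^2+\nm\Delta^2$. Thus $R_t$ and $\nm{\Delta_t}$ decay geometrically. As in the proof of Theorem 1, the iterates converge R-linearly to a KKT point, which is optimal by convexity. \QEDB

\begin{thebibliography}{99}
\bibitem{dn} Y. Li, N. M. Freris, P. Voulgaris and D. Stipanovi\'c, ``DN-ADMM: Distributed Newton ADMM for multi-agent optimization,'' arXiv:2109.14243, 2021.
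\bibitem{dqm} A. Mokhtari, W. Shi, Q. Ling and A. Ribeiro, ``Decentralized quadratically approximated alternating direction method of multipliers,'' arXiv:1510.07356, 2015.
\bibitem{esom} A. Mokhtari, W. Shi, Q. Ling and A. Ribeiro, ``A decentralized second-order method with exact linear convergence rate for consensus optimization,'' arXiv:1602.00596, 2016.
\bibitem{nt} J. Zhang, Q. Ling and A. M.-C. So, ``A Newton tracking algorithm with exact linear convergence rate for decentralized consensus optimization,'' arXiv:2008.10157, 2020.
\bibitem{druid} Y. Li, P. G. Voulgaris, D. M. Stipanovi\'c and N. M. Freris, ``Communication efficient curvature aided primal-dual algorithms for decentralized optimization,'' arXiv:2204.06380, 2022.
\bibitem{kns} H. Karimi, J. Nutini and M. Schmidt, ``Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition,'' in {\it ECML PKDD}, 2016.
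\bibitem{yi} X. Yi, S. Zhang, T. Yang, T. Chai and K. H. Johansson, ``Linear convergence of first- and zeroth-order primal-dual algorithms for distributed nonconvex optimization,'' {\it IEEE Trans. Autom. Control}, vol. 67, 2022.
\bibitem{ccs} X. Chen, T. Cao and G. Scutari, ``Enhancing convergence of decentralized gradient tracking under the KL property,'' arXiv:2412.09556, 2024.
\bibitem{oulu} Z. Ou and J. Lu, ``A unifying primal-dual proximal framework for distributed nonconvex optimization,'' arXiv:2603.09524, 2026.
\bibitem{bn} R. I. Bo\c{t} and D.-K. Nguyen, ``The proximal alternating direction method of multipliers in the nonconvex setting: convergence analysis and rates,'' arXiv:1801.01994, 2018.
\bibitem{tp} A. Themelis and P. Patrinos, ``Douglas--Rachford splitting and ADMM for nonconvex optimization: tight convergence results,'' arXiv:1709.05747, 2017.
\bibitem{dg} G. Di Pillo and L. Grippo, ``A new class of augmented Lagrangians in nonlinear programming,'' {\it SIAM J. Control Optim.}, vol. 17, 1979.
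\bibitem{hhz} M. Hong, D. Hajinezhad and M.-M. Zhao, ``Prox-PDA: The proximal primal-dual algorithm for fast distributed nonconvex optimization and learning over networks,'' in {\it ICML}, 2017.
\bibitem{hy} B. He and X. Yuan, ``On non-ergodic convergence rate of Douglas--Rachford alternating direction method of multipliers,'' {\it Numer. Math.}, vol. 130, 2015.
\bibitem{ct} G. Chen and M. Teboulle, ``A proximal-based decomposition method for convex minimization problems,'' {\it Math. Program.}, vol. 64, 1994.
\bibitem{bnps} J. Bolte, T. P. Nguyen, J. Peypouquet and B. W. Suter, ``From error bounds to the complexity of first-order descent methods for convex functions,'' {\it Math. Program.}, vol. 165, 2017.
\end{thebibliography}
\end{document}
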